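# The computational power of implicit regularisation: from label-blind data orders to learning parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward error analysis shows that data order enters stochastic gradient descent (SGD) through a second-order term that rewards alignment between gradients. This term is usually read as a mild preference among solutions. We show that it can decide whether SGD learns in polynomial or in exponential time, even when the order is chosen without seeing any label. We train one cosine neuron on uniformly random inputs, each used once per epoch, with a learning rate so small that a whole epoch is a small step. Permutations computed from the inputs and the initialisation make SGD learn any parity in polynomial time, a task that is exponentially hard for statistical query algorithms. The result holds both without added noise and with inverse-polynomial Langevin noise. With that noise, every data-independent order of the same sample needs exponentially many epochs. So does every order once the learning rate is small enough to suppress the alignment term. The positive result rests on a general theorem: label-blind orders make the neuron run any polynomial-length program on the labels, with memory linear in the number of parameters.

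## 1 Revisiting mini-batch gradient alignment

Consider one epoch of SGD with learning rate $h$, which starts at $\theta_{\rm start}$ and visits losses $E_1,\dots,E_n$ with average $\bar E$. To first order in $\tau=nh$, the epoch is a gradient step on $\bar E$, whatever the order. Backward error analysis (BEA) [13] gives the next term. Building on Barrett and Dherin [4] and Smith et al. [22], Rosca and Deisenroth [19] showed that the epoch follows, up to third-order error, the gradient flow of

$$
\tilde E(\theta)=\bar E(\theta)+\frac{\tau}{4}\|\nabla \bar E(\theta)\|_2^2-\underbrace{\frac hn\sum_{j<k}\nabla E_k(\theta)^\top\nabla E_j(\theta_{\rm start})}_{\text{alignment term}}. \tag{1}
$$

Only the alignment term depends on the order, and they proposed it as a route to understanding what the order of examples does. Dherin [12] expressed the same dependence as a Lie bracket, and Beneventano [6] studied the effect of sampling without replacement in expectation.

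We ask how much the alignment term can do. Two restrictions are needed to isolate it. First, every epoch must be a permutation of the data, with $\tau\ll1$. Otherwise, dwelling on some examples changes the loss at first order. Second, the order must not depend on the labels. Otherwise, whoever chooses it could solve the learning problem and pass on the answer.

**Setting.** The inputs $x_1,\dots,x_n$ are independent and uniform on $\{0,1\}^d$, and the labels are $y_i\in\{\pm1\}$. The model and loss are

$$
f(\theta;x)=\cos(\theta^\top x/2),\qquad E(\theta;x,y)=\tfrac12\big(f(\theta;x)-y\big)^2 .
$$

The initialisation $\theta_0$ is uniform on one period, $[0,4\pi)^d$, independently of the data. We run

$$
\theta_t=\theta_{t-1}-h\nabla E(\theta_{t-1};x_{i_t},y_{i_t})+\sqrt{2hT}\,Z_t , \tag{2}
$$

where the $Z_t$ are standard Gaussian vectors independent of everything else. Temperature $T=0$ gives plain SGD.

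A *schedule* is a list of permutations of $\{1,\dots,n\}$, one per epoch, fixed before training. It is *oblivious* if it is independent of the data, as random reshuffling, single shuffling and cyclic order are. It is *label-blind* if it is computed from the inputs, $\theta_0$ and independent random coins. Throughout, $d$ is large.

**Remark 1.** Our approach is to treat the alignment term as a control. Sorting the inputs by suitable random keys makes this term approximate a prescribed vector field that does not depend on the labels. The flows of such fields act as logic gates on the parameters. Exchanging two examples then perturbs the alignment term in a direction determined by a single label, and the gates amplify this perturbation into a stored bit.

## 2 Implicit regularisation in learning parities

For $s\in\{0,1\}^d$, the parity $\chi_s(x)=(-1)^{s^\top x}$ equals $f(2\pi s;x)$. Learning parities from statistical queries takes exponentially many queries or exponentially small tolerance [7, 14]. Parities and periodic neurons are also standard examples of the failure of gradient methods [5, 20]. Nevertheless, we have the following result. All proofs are in the appendix.

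**Theorem 1.** *For every constant $b\ge2$ there are $n\ge d^4$ and $h$, with $n$ and $1/h$ polynomial in $d$ and $nh\le d^{-b}$, and a label-blind schedule of polynomial length, computable in polynomial time, with the following property. Let $s\in\{0,1\}^d$, $y_i=\chi_s(x_i)$ and $0\le T\le n^{-1/3}$. With probability $1-O(1/d)$, the final parameters satisfy*

$$
\max_{x\in\{0,1\}^d}|f(\theta;x)-\chi_s(x)|\le 1/d .
$$

The schedule carries no information about $s$. Computing it involves Gaussian elimination on the inputs, but every operation on the labels is performed by the updates (2).

Both the choice of order and the discretisation error are necessary.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $n\geq d^4$ be polynomial in $d$, let $T=n^{-1/3}$ and $nh\le1/d$, and let $y_i=\chi_s(x_i)$ for any $s$. Suppose that either*

1. *the schedule is oblivious, or*
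2. *$nh\le T/d^4$, in which case the schedule may depend on the inputs, the labels and $s$.*

*Then, with probability at least $1-e^{-cd}$, every iterate of the first $e^{cd}$ epochs satisfies*

$$
\big|\mathbb E_x[f(\theta_t;x)\chi_s(x)]\big|\le e^{-cd}.
$$

**Remark 2.** Case 1 applies to the values of $n$ and $h$ in Theorem 1. Two runs can therefore share the model, sample, initialisation, learning rate and temperature, and differ only in the permutations, while one takes polynomial time and the other exponential time. By case 2, a polynomially smaller learning rate removes the advantage for every order. In the proof of Theorem 1, all steering is done by the alignment term of (1), and the higher-order terms are treated as errors.

The closest earlier separation is due to Abbe, Cornacchia and Lotfi [1]. Their curriculum also ignores labels and uses the same sample as standard training, and their lower bound also needs injected noise. They treat two-layer ReLU networks, but their input distribution contains specially informative sparse examples, the parity has constant degree, and the gap is polynomial. Other positive results change the input distribution [9] or draw the inputs from a random walk [10]. Here the sample is independent and uniform, the parity is arbitrary, and the gap is exponential.

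Orders that depend on the losses can accelerate convergence [16, 18] or manipulate a model [21]. LeDoux [15] found experimentally that order can determine whether modular arithmetic is learned, and attributed this to the Hessian–gradient term behind (1). To our knowledge, Theorems 1 and 2 give the first proof that label-blind permutations of an independent uniform sample can reduce learning time from exponential to polynomial.

## 3 Implicit regularisation as general computation

The mechanism behind Theorem 1 does not require parity labels. A *program* acts on bits $z_1,\dots,z_{\lfloor d/2\rfloor}\in\{\pm1\}$, initially $+1$. It is a list of instructions of the forms

$$
z_l\leftarrow\pm1,\qquad z_l\leftarrow{\rm NAND}(z_j,z_k),\qquad z_l\leftarrow y_i ,
$$

where $+1$ means true. The program may be any function of the inputs.

**Theorem 3.** *Let $b$, $n$ and $h$ be as in Theorem 1. Every program with at most $d^b$ instructions can be converted in polynomial time into a label-blind schedule with the following property. Let the labels have any conditional distribution given the inputs, and let $0\le T\le n^{-1/3}$. With probability $1-O(1/d)$, the final parameters satisfy*

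$$
\operatorname{sign}(\theta-\theta_0)_l=z_l\qquad\text{for all } l\le d/2,
$$

*where $z$ is the final memory of the program.*

In particular, take any polynomial-time algorithm that processes a labelled sample of uniform inputs. Pad the inputs with enough random bits that its circuit fits in the memory. A label-blind schedule then makes SGD write the output of that algorithm into the parameters.

Earlier simulations put the program in the data or in the model. Chatziafratis, Roughgarden and Wang [8] design the examples together with their order. Abbe and Sandon [3] and Abbe et al. [2] design the network and its initial weights. In Theorem 3 the model is fixed, the initialisation and inputs are random, and the labels are given. The program is contained entirely in the order.

## 4 Conclusion

Within the regime where BEA is valid, the order-dependent implicit regulariser of SGD can carry out general computations on labels that played no part in choosing the order. For parities, this reduces exponential training time to polynomial time.

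The polynomials have large degree and the schedule uses the initialisation, so the construction is not a practical training method. We also do not prove the lower bound at $T=0$, although Theorems 1 and 3 hold there. That case, and the extension to non-periodic activations, remain open.

## A Structure of the proofs

The positive results are proved in three steps.

- **Step 1.** Realise simple vector fields through the alignment term (Appendix B).
- **Step 2.** Build memory and gates from their flows, and read individual labels (Appendix C).
- **Step 3.** Write the parity into the parameters, and let ordinary descent finish (Appendix D).

Appendix E proves Theorem 2. Generating motion by commutators is a classical idea of control theory [11]. Restoring noisy bits and taking majority votes go back to von Neumann [17].

**Parameters.** We may assume that $b$ is an integer. Put $N=d^b$ and choose, in this order,

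$$
1/N\gg\rho\gg\varepsilon\gg\eta\gg\kappa\gg\tau\gg\beta\gg1/n .
$$

Here each quantity is the preceding one raised to a sufficiently large constant integer power. A constant degree $p$ is fixed just after $\eta$, and a constant degree $q\ge2p$ just after $\tau$. Set $h=\tau/n$ and $\nu=n^{-1/7}$.

We write $\|\cdot\|$ for the maximum norm. The $C^k$ norm of a map is the supremum of its partial derivatives of order at most $k$. The symbol $O_*$ hides a factor $Cd^C$ with $C$ absolute. Real numbers used to compute the schedule can be rounded to polynomially many bits without affecting any estimate.

The loss is

$$
E(\theta;x,y)=\tfrac34+\tfrac14\cos(\theta^\top x)-y\cos(\theta^\top x/2). \tag{3}
$$

It is $4\pi$-periodic in each coordinate, and its partial derivatives of positive order are bounded by $1$.

**Noise.** The probability that some partial sum of an epoch's noise has norm above $\nu$ is at most $2d\exp(-n^{1/21}/2)$. For Theorems 1 and 3 we replace the noise of any such epoch by zero. This preserves independence between epochs, and it changes the run with exponentially small probability. All estimates on epoch maps below hold for every value of the modified noise.

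## B Vector fields from label-blind orders

Fix a reference point $r$ and write $\theta=r+v$. For a weight function $a$ on the cube, set

$$
g_i(v)=\nabla E(r+v;x_i,y_i),\qquad G_a=\frac1n\sum_i a(x_i)g_i .
$$

Thus $G_1$ is the full-batch gradient. Let $\Omega_k$ be the set of $v$ with at most one coordinate outside $[-k\rho,k\rho]$.

### B.1 Expanding an epoch

**Lemma 1.** *For every order $\pi$, the epoch map satisfies, in $C^1(\mathbb R^d)$,*

$$
\Phi_\pi={\rm id}-\tau G_1+\tau^2Q_\pi+O_*(\tau^3),\qquad Q_\pi=\frac1{n^2}\sum_{i\text{ before }j}Dg_j\,g_i .
$$

The term $\tau^2Q_\pi$ is $\tau$ times the gradient of the alignment term in (1) at the start of the epoch.

*Proof.* Let $\delta_k(v)$ be the displacement after $k$ steps. Its size is at most $\tau+\nu$, and its derivative has norm at most $e^{d\tau}-1$. Hence $\delta_k=O_*(\tau)$ in $C^1$. Since $\nu\le\tau^3$, substitution in (2) gives $\delta_k=-h\sum_{t\le k}g_{i_t}+O_*(\tau^2)$ in $C^1$. Insert this in the $C^1$ expansion $g_j(v+\delta_k)=g_j+Dg_j\,\delta_k+O_*(\tau^2)$ and sum over the epoch. ∎

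### B.2 Weighted gradients

Call $(r,y)$ *flat* if

$$
\Big|\frac1n\sum_i\chi_S(x_i)\big(y_ie^{\mathrm i r^\top x_i/2}\big)^k\Big|\le\beta \tag{4}
$$

for all $k\in\{0,\dots,4\}$ and all $S\in\{0,1\}^d$ of Hamming weight $|S|\le q$, except $(k,S)=(0,0)$.

**Lemma 2.** *For any distribution of the labels given the inputs, $(\theta_0,y)$ is flat with probability $1-O(d^{-2})$.*

*Proof.* For $k=0$, the average in (4) has second moment $1/n$. For $k\ge1$, integrating over $\theta_0$ removes all cross terms with $x_i\ne x_j$, so the second moment is at most $1/n+2^{-d}$. Apply Markov's inequality to each of the at most $5(d+1)^q$ conditions. ∎

For the rest of Appendix B and in Appendix C, assume that $(r,y)$ is flat. For $\xi\in\{0,1\}^d$ and $\alpha\in\mathbb R$, define

$$
V_{\xi,\alpha}(v)=\xi\sin(\xi^\top v+\alpha),\qquad 
a_{\xi,\alpha}(x)=-8\kappa\,K_\xi(x)\cos(r^\top x-\alpha),
$$

where $K_\xi(x)=\sum_{|S|\le p}\chi_S(\xi)\chi_S(x)$. These weights do not involve the labels. They satisfy $|a_{\xi,\alpha}|\le8\kappa(d+1)^p\le1$.

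**Lemma 3.** *In $C^2(\Omega_4)$ we have $\|G_1\|\le\tau^2$ and $\|G_{a_{\xi,\alpha}}-\kappa V_{\xi,\alpha}\|\le\kappa\eta$.*

*Proof.* Fix $v\in\Omega_4$, $|\lambda|\le1$ and $j\ge4$. Any $v$-derivative of $e^{\mathrm i\lambda v^\top x}$ of order at most three is, as a function on the cube, within $(4d\rho)^{j-3}$ of a polynomial $P$ of degree at most $j$. Indeed, differentiation contributes degree at most three and the exceptional coordinate contributes degree one. The remaining exponential can be replaced by its Taylor polynomial of degree $j-4$. Since $|P|\le2$, the coefficients of $P$ in the basis $\chi_S$ are at most $2$ in modulus.

Take $j=q$. Then (3), and (4) with $k=1,2$, bound $G_1$ by $2(4d\rho)^{q-3}+4(d+1)^q\beta\le\tau^2$.

For the second claim, put $R=r^\top x$ and $U=v^\top x$. Then

$$
\begin{aligned}
\cos(R-\alpha)\big(E-\tfrac34\big)={}&\tfrac18\cos(U+\alpha)+\tfrac18\cos(2R+U-\alpha)\\
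&-\tfrac y2\cos\big(\tfrac{3R+U}2-\alpha\big)-\tfrac y2\cos\big(\tfrac{R-U}2-\alpha\big).
\end{aligned}
$$

Differentiate between one and three times, multiply by $-8\kappa K_\xi$, approximate with $j=p$, and average over the sample. The last three terms are controlled by (4) with $k=4,3,1$. In the first term, (4) with $k=0$ lets us replace the sample average by the uniform expectation, and $\mathbb E_x[K_\xi P]=P(\xi)$.

We obtain the corresponding derivative of $-\kappa\cos(\xi^\top v+\alpha)$, with error at most

$$
C\kappa\big[(d+1)^p(4d\rho)^{p-3}+(d+1)^{2p}\beta\big]\le\kappa\eta. \qquad ∎
$$

### B.3 Choosing the order

The orders below are drawn at random using only the inputs and $r$. For a given flat pair $(r,y)$, each has its stated property except with probability $e^{-d}$. Only polynomially many orders and pairs will occur, so we assume that all these properties hold. Put $\gamma=\tau^2\kappa^2/16$.

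**Lemma 4.** *Let $X$ be $\pm e_k$ or $\pm e_k\sin v_j$, where $j=k$ is allowed. There are at most six label-blind epochs whose composition is ${\rm id}+\gamma X+O_*(\gamma\eta)$ in $C^1(\Omega_3)$.*

*Proof.* Write $[X,Y]=DY\,X-DX\,Y$. Take $a=\lambda a_{\xi,\alpha}$ with $|\lambda|\le1$, and $a'=a_{\xi',\alpha'}$. Give example $i$ an independent random key in $[0,1]$, whose density on the four successive quarters is

$$
1+a(x_i),\qquad 1+a'(x_i),\qquad 1-a(x_i),\qquad 1-a'(x_i).
$$

Sort the examples by key.

Changing one key changes $Q_\pi$ by $O_*(1/n)$ in $C^1$. Moreover, $Q_\pi$ is periodic and has $C^2$ norm $O_*(1)$. McDiarmid's inequality on a grid of mesh $1/n$ therefore gives $\|Q_\pi-\mathbb EQ_\pi\|_{C^1}\le\nu$, except with probability $e^{-d}$.

Let $(H_1,H_2,H_3,H_4)=(G_a,G_{a'},-G_a,-G_{a'})$. Diagonal terms contribute $O_*(1/n)$ and $G_1$ contributes $O_*(\tau^2)$. Up to these errors in $C^1(\Omega_4)$,

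$$
\mathbb EQ_\pi=\frac1{16}\Big(\sum_{j<k}DH_kH_j+\frac12\sum_jDH_jH_j\Big)
=\frac1{32}\sum_{j<k}[H_j,H_k]=\frac1{16}[G_a,G_{a'}].
$$

The second equality uses $\sum_jH_j=0$. By Lemmas 1 and 3, the epoch map is

$$
{\rm id}+\gamma\lambda[V_{\xi,\alpha},V_{\xi',\alpha'}]+O_*(\gamma\eta).
$$

Consecutive epochs add these brackets, with a further error $O_*(\gamma^2)$. It remains to express $X$ through brackets. Direct computation gives

$$
[V_{\xi,\alpha},V_{\xi',0}]+[V_{\xi,\alpha+\pi/2},V_{\xi',\pi/2}]
=(\xi^\top\xi')(\xi+\xi')\sin\big((\xi-\xi')^\top v+\alpha\big).
$$

Taking $\xi=\xi'=e_k$ and $\alpha=\pi/2$ gives $2e_k$. For $\xi'\ne0$ with $\xi'_j=0$, taking $\xi=\xi'+e_j$ and $\alpha=0$ gives $|\xi'|F_{\xi'}$, where $F_{\xi'}=(2\xi'+e_j)\sin v_j$. Finally, for distinct $j,k,l$,

$$
F_{e_k}+F_{e_l}-F_{e_k+e_l}=e_j\sin v_j,\qquad F_{e_k+e_l}-F_{e_l}=2e_k\sin v_j. \qquad ∎
$$

## C General computation

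### C.1 Memory and gates

Coordinates $1,\dots,d-1$ are memory cells, and coordinate $d$ is scratch space. Put $u_j=\sin v_j/\sin\rho$ and $\mathcal B=[-1.1\rho,1.1\rho]^d$.

**Lemma 5.** *Each of the following maps can be implemented by polynomially many label-blind epochs, with error at most $\varepsilon$ in $C^1(\mathcal B)$. Unmentioned coordinates are unchanged.*

- *A block: $v_l\leftarrow c\rho\sin(c_0+c_1u_j+c_2u_k)$ and $v_d\leftarrow0$. Here $j,k,l<d$ need not be distinct, $|c|\le1.5$, and $|c_0|+1.1(|c_1|+|c_2|)\le2.9$.*
- *A shift: $v_j\leftarrow v_j+c_0+c_1u_l$. Here $l\neq j$ and $|c_0|,|c_1|\le20$.*

*Proof.* The fields of Lemma 4 generate translations and shears $v_k\leftarrow v_k\pm t\sin v_j$ with $j\ne k$. The flow of $-e_k\sin v_k$ multiplies $\tan(v_k/2)$ by $e^{-t}$. At time $3\ln(1/\varepsilon)$ it therefore *clears* $v_k$, that is, sets it to zero, with $C^1$ error $O(\varepsilon^3)$ on $|v_k|\le3$.

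A shift is a translation followed by a shear. A block consists of seven stages:

- clear $v_d$;
- add $c_0$, then $c_1u_j$, then $c_2u_k$ to $v_d$;
- clear $v_l$, then add $c\rho\sin v_d$ to it;
- clear $v_d$.

The exact paths stay in $\Omega_{1.5}$, and every cleared coordinate is at most $2.9$ in modulus. Each stage lasts for time at most $1/\varepsilon$. During that time, the first and second derivatives of its flow $\mathcal F_t$ are globally bounded by $\Lambda=\varepsilon^{-6}$.

Implement a stage by repeating the epochs of Lemma 4. The resulting maps $\Psi_j$ differ from $\mathcal F_\gamma$ by $O_*(\gamma\eta)$ in $C^1(\Omega_3)$, and

$$
\Psi_k\circ\dots\circ\Psi_1-\mathcal F_{k\gamma}
=\sum_{j=1}^k\big(\mathcal F_{(k-j)\gamma}\circ\Psi_j-\mathcal F_{(k-j)\gamma}\circ\mathcal F_\gamma\big)\circ\Psi_{j-1}\circ\dots\circ\Psi_1 .
$$

By induction on $k$, the orbit stays in $\Omega_3$, its derivative is at most $2\Lambda$, and this sum is $O_*(\Lambda^2k\gamma\eta)$ in $C^1$. Rounding the duration to a multiple of $\gamma$ costs $O(\Lambda\gamma)$. Each stage thus has error at most $\varepsilon^2$.

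The exact stages have first and second derivatives $O(1/\rho)$. Composing at most seven of them gives total error $O_*(\rho^{-C}\varepsilon^2)\le\varepsilon$. ∎

Say that $v$ *stores* $z\in\{\pm1\}^{d-1}$ if $\|v-\rho(z,0)\|\le\rho^5$. A *refresh* of cell $l$ is the block $v_l\leftarrow\rho\sin(\frac\pi2u_l)$. It turns a distance $e$ from $\pm\rho$ into at most $5e^2/\rho+\varepsilon$. A *sweep* refreshes every cell, and so reduces any error of at most $10\rho^4$ to at most $\rho^5$.

Constants are blocks with $c=1$, $c_0=\pm\pi/2$ and $c_1=c_2=0$. NAND is the block

$$
v_l\leftarrow\sqrt2\,\rho\sin\big(\tfrac\pi4(1-u_j-u_k)\big).
$$

Starting from $v=0$, we set every cell to $+1$, and we follow each later gate by a sweep. Any sequence of gates is then executed correctly.

### C.2 Exchanging two examples

Call example $i$ *readable* if $|\sin(r^\top x_i/2)|\ge1/(Nd)$.

**Lemma 6.** *For a readable $i$ and a cell $l$, there are label-blind orders $\pi^\pm$ with the following property. For every $v\in\mathcal B$, and with the same noise in both epochs, $\Delta=y_i(\Phi_{\pi^+}(v)-\Phi_{\pi^-}(v))$ satisfies*

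$$
\Delta_l\ge n^{-2},\qquad\|\Delta\|\le2\Delta_l .
$$

*Proof.* Since $x_i\ne0$, there is $\xi\in\{0,1\}^d$ with $|\xi|\le2$, $\xi_l=1$ and $\xi^\top x_i=1$. By (4) with $k=0$, some example $i'$ has $\xi^\top x_{i'}=0$.

Put each other example $j$ in a list $J$, independently with probability $(1+a_{\xi,0}(x_j))/2$. Lemma 3 and Hoeffding's inequality on a grid give

$$
G:=\frac1n\sum_{j\in J}g_j=\frac\kappa2V_{\xi,0}+O(\kappa\eta)\quad\text{in }C^1(\mathcal B).
$$

Let $\pi^+=(i,J,i',\text{rest})$ and $\pi^-=(i',J,i,\text{rest})$, and put $H=g_i-g_{i'}$.

After the first step, the two runs differ by $-hH(v)$. The steps in $J$ multiply this difference by $I-\tau DG(v)+O_*(\tau^2)$, and they bring both runs to $v-\tau G(v)+O_*(\tau^2)$. The next step adds $hH(v-\tau G(v))+O_*(h\tau^2)$ to the difference. The remaining steps multiply it by $I+O_*(\tau)$. Hence

$$
\Phi_{\pi^+}-\Phi_{\pi^-}=h\tau(DG\,H-DH\,G)+O_*(h\tau^2).
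$$

On $\mathcal B$ we have $G=O_*(\kappa\rho)$ and $DG=\frac\kappa2\xi\xi^\top+O_*(\kappa\rho)$. With $\phi=r^\top x_i/2$, equation (3) gives $\xi^\top H=\frac12\sin\phi\,(y_i-\cos\phi)+O_*(\rho)$. Therefore

$$
\Delta=\tfrac14h\tau\kappa\big[\sin\phi\,(1-y_i\cos\phi)\,\xi+O_*(\rho)\big].
$$

The coefficient of $\xi$ has the sign of $\sin\phi$, and its modulus is at least $\frac12(Nd)^{-3}$, which dominates the error. If $\sin\phi<0$, exchange the names of the two orders. This choice does not use $y_i$. ∎

### C.3 Reading a label

The signal in Lemma 6 is far smaller than the error $\varepsilon$, so one epoch does not reveal it. We instead choose between the two orders at random, and measure the correlation of that choice with an amplified outcome.

**Lemma 7.** *For a readable $i$, the instruction $z_l\leftarrow y_i$ can be implemented with polynomially many label-blind epochs and $O(\log d)$ auxiliary cells. It fails with probability $e^{-\Omega(d)}$.*

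*Proof.* **Step 1: One trial.** Start from a stored configuration and draw a uniform sign $\sigma$. Apply the block $v_l\leftarrow0$, followed by one epoch in order $\pi^\sigma$. Then apply $d$ blocks

$$
v_l\leftarrow\rho\sin(\tfrac32u_l+\zeta),
$$

with independent uniform *kicks* $\zeta\in\{\pm0.05\}$. The variable $w=v_l/\rho$ is $o(1)$ before these blocks, and each block maps it to $\sin(\frac32w+\zeta)+o(1)$. This formula gives four facts.

- (a) Once $|w|\ge0.2$, this inequality and the sign of $w$ persist under all kicks.
- (b) If $|w|<0.2$, a kick with the sign of $w$ increases $|w|$ by at least $0.04$.
- (c) If $|w|\le0.06$, a kick with the opposite sign keeps $|w|\le0.06$.
- (d) If $-0.2<w\le0.06$, a negative kick lowers $w$ by at least $0.019$.

Define the outcome $\omega$ to be the sign of the final $w$ if $|w|\ge0.2$, and zero otherwise. By (a) and (b),

$$
\Pr(\omega=0)\le(1-2^{-5})^{\lfloor d/5\rfloor}.
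$$

Finish the trial with $d$ refreshes of cell $l$ and a sweep. If $\omega\ne0$, the refreshes bring $v_l$ within $2\varepsilon$ of $\omega\rho$. The other cells have moved by $O(d\varepsilon)$. The sweep therefore leaves $\omega$ stored in cell $l$, with all other bits intact.

**Step 2: The outcome is biased.** Fix the past and the noise of the trial. Couple the two choices of $\sigma$ by using the same kicks. Call the run with $\sigma=y_i$ *upper* and the other *lower*. Let $\Delta$ be upper minus lower, which initially satisfies Lemma 6.

While both runs have $|w|<0.2$, the exact block has $\partial v_l^{\rm new}/\partial v_l\ge1.4$ on the segment between them. By Lemma 5 and the mean value theorem, $\|\Delta\|\le2\Delta_l$ then implies

$$
\Delta_l^{\rm new}\ge1.3\,\Delta_l,\qquad |\Delta_j^{\rm new}|\le2.1\,\Delta_l\quad(j\ne l).
$$

So the condition $\|\Delta\|\le2\Delta_l$ persists and the gap grows. When either run first reaches $|w|\ge0.2$, the upper run is still above the lower. At that time, either the upper has $w\ge0.2$ or the lower has $w\le-0.2$. By (a), $\omega^{\rm up}\ge\omega^{\rm low}$ for every sequence of kicks.

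Now consider the kicks that keep the lower run in $[-0.06,0.06]$ for $\lceil8\ln n\rceil$ blocks, as (c) allows. Since $n^{-2}1.3^{8\ln n}>1$, the upper run has reached $w\ge0.2$ by then. By (d), fourteen negative kicks then take the lower run to $w\le-0.2$. This initial string has probability at least $2^{-8\ln n-15}\ge n^{-6}$. Hence

$$
\mathbb E[y_i\sigma\omega\mid\text{past}]=\tfrac12\mathbb E[\omega^{\rm up}-\omega^{\rm low}\mid\text{past}]\ge n^{-6}.
$$

**Step 3: Majority vote.** Perform $dn^{12}$ trials with fresh coins. Use the gates of Appendix C.1 to count, in binary, the trials with $\sigma\omega=1$. This is label-blind, because $\sigma$ is known when the schedule is written and $\omega$ is stored in a cell.

The probability that any outcome is zero is $e^{-\Omega(d)}$. If this happens, replace all later values of $y_i\sigma\omega$ by $1$ for the purpose of the analysis. Azuma's inequality then shows that their sum is positive except with probability $e^{-d/8}$. Thus the majority of the values $\sigma\omega$ is $y_i$, and we write it to cell $l$. ∎

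**Proof of Theorem 3.** Take $r=\theta_0$, and apply Lemma 2 for flatness. Except with probability $n2^{-d}$, no input is zero. Each phase $\theta_0^\top x_i/2$ is then uniform modulo $\pi$. The at most $N$ examples read by the program are therefore all readable, except with probability $1/d$. Execute the instructions using Appendix C.1 and Lemma 7. ∎

## D Learning parities

Let $E_s(\theta)=\mathbb E_xE(\theta;x,\chi_s(x))$. We first record an estimate for oblivious epochs, which does not use the parameter choices of Appendix A.

**Lemma 8.** *Let $n\ge d^4$, $\tau\le1/d$ and $y_i=\chi_s(x_i)$. Fix the order and the noise of one epoch. With probability at least $1-e^{-d}$ over the inputs, for every starting point and every $k\le n$,*

$$
\Big\|h\sum_{t\le k}\big(\nabla E(\theta_{t-1};x_{i_t},y_{i_t})-\nabla E_s(\theta_{t-1})\big)\Big\|\le C\tau\sqrt{\frac{d\log n}{n}} .
$$

*Proof.* For a fixed starting point, the sum is a martingale with increments at most $2h$. As a function of the starting point, it is periodic and $O(d\tau)$-Lipschitz, because $(1+dh)^n\le e$. Apply Azuma's inequality on a grid of mesh $1/(dn)$, which has at most $n^{3d}$ points. ∎

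We now prove Theorem 1.

**Step 1: Write the parity into the parameters.** Except with probability $2^{-d}$, the first $2d$ inputs span $\mathbb F_2^d$. Gaussian elimination gives sets $A_j\subseteq\{1,\dots,2d\}$ with $\sum_{i\in A_j}x_i\equiv e_j\pmod 2$.

Let $s^j$ be $s$ with its first $j$ bits set to zero. With probability $1-O(1/d)$, the first $2d$ examples are readable at $r=\theta_0$, and all pairs $(\theta_0,\chi_{s^j})$ are flat by Lemma 2.

We use the symmetry

$$
E(\theta+2\pi e_j;x,y)=E\big(\theta;x,(-1)^{x_j}y\big). \tag{5}
$$

It shows that $\theta-2\pi(s-s^j)$ evolves as SGD with labels $\chi_{s^j}$, under the same orders and noise. We maintain the invariant that, after round $j$, the offset $v$ of this translated run from $\theta_0$ stores a configuration.

In round $j$, compute in a cell $l\ne j$ the product of the labels indexed by $A_j$. The current labels are $\chi_{s^{j-1}}$, so the result is $(-1)^{s_j}$. Apply the shift

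$$
v_j\leftarrow v_j+\pi-\pi u_l .
$$

This adds $2\pi s_j$ to coordinate $j$. After passing to the next translated run, the error in the configuration is at most $10\rho^4$, and a sweep restores the invariant.

None of these orders depends on $s$. After $d$ rounds, $\theta-2\pi s$ lies within $\rho+\rho^5$ of $\theta_0$ and evolves with all labels equal to $1$. It remains to bring this run near zero. From now on we call it $\theta$.

**Step 2: Move to a point from which descent succeeds.** Let $m=O(\log d)$ be the least even integer with $0.999^m\le\beta/2$. Let

$$
r^*=(1,-1,\dots,1,-1,0,\dots,0)
$$

have $m$ non-zero entries. Let $r^j$ take its first $j$ coordinates from $r^*$ and the others from $\theta_0$.

Call a real number $t$ *generic* if $|\cos(kt/2)|\le0.995$ for $k=1,\dots,4$. The numbers $\pm1$ are generic, and each coordinate of $\theta_0$ is generic with probability above $0.7$. Except with exponentially small probability, every $r^j$ therefore has at least $m$ generic coordinates.

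For labels equal to $1$ and $k\ge1$, the average in (4) has expectation of modulus

$$
\prod_l\tfrac12\big|1\pm e^{\mathrm ikr^j_l/2}\big|\le0.999^m\le\beta/2 .
$$

For $k=0$ the expectation is zero. By Hoeffding's inequality, all pairs $(r^j,1)$ are flat except with exponentially small probability.

For $j=1,\dots,d$, use the reference $r^{j-1}$ to shift coordinate $j$ by $r^*_j-\theta_{0,j}$. The errors total at most $d\varepsilon$, so we finish in $r^*+\mathcal B$.

**Step 3: Descend.** Use the order $1,\dots,n$ in all remaining epochs. By Lemma 8 and Grönwall's inequality, each epoch differs by $O_*(\nu)$ from the time-$\tau$ gradient flow of $E_0$, except with probability $e^{-d}$.

Put $\varphi_j=\theta_j/4$ for $j\ge1$, and $\varphi_0=-\sum_{j\ge1}\varphi_j$. Norms of $\varphi$, and its range ${\rm osc}\,\varphi=\max_j\varphi_j-\min_j\varphi_j$, refer to $j\ge1$. By (3),

$$
E_0=\tfrac34-P+\tfrac14\prod_{j=0}^d\cos2\varphi_j,\qquad P=\prod_{j=0}^d\cos\varphi_j .
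$$

The gradient flow is $16\dot\varphi_j=B_0-B_j$ for $j\ge1$, where

$$
B_j=P\tan\varphi_j\Big(1-P\prod_{0\le k\le d,\;k\ne j}(1-\tan^2\varphi_k)\Big).
$$

Consider the region

$$
\|\varphi\|_2\le\sqrt m,\qquad|\varphi_0|\le0.3,\qquad{\rm osc}\,\varphi\le0.6. \tag{6}
$$

There all $|\varphi_j|<\pi/4$. Hence $B_j$ has the sign of $\varphi_j$, and

$$
P(1-P)|\varphi_j|\le|B_j|\le2P|\varphi_j| .
$$

Three quantities are non-increasing along the flow in this region.

- The norm $\|\varphi\|_2$, because $8\frac{d}{dt}\|\varphi\|_2^2=-\sum_{j\ge0}\varphi_jB_j\le-P(1-P)\|\varphi\|_2^2$.
- The quantity $\max(|\varphi_0|,\frac14)$. Indeed, $16\dot\varphi_0=\sum_{j\ge1}B_j-dB_0$. When $|\varphi_0|\ge\frac14$, the term $d|B_0|\ge\frac d4P(1-\cos\frac14)$ exceeds $\sum_{j\ge1}|B_j|\le2P\sqrt{dm}$.
- The quantity $\max({\rm osc}\,\varphi,\frac12)$. When the range is at least $\frac12$, the bound on $|\varphi_0|$ forces the largest coordinate $\varphi_j$ to be positive and the smallest $\varphi_k$ to be negative. Then $16(\dot\varphi_j-\dot\varphi_k)=B_k-B_j<0$.

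Initially these quantities are $\sqrt m/4$, $\frac14$ and $\frac12$, up to $o(1)$.

In (6) we also have $e^{-m-1}\le P\le e^{-\|\varphi\|_2^2/2}$. So, while $\|\varphi\|_2\ge d^{-2}$, this norm decreases at rate at least $\mu=e^{-m-1}d^{-6}/64$.

Run $\lceil2\sqrt m/(\mu\tau)\rceil$ epochs. This number is polynomial in $d$ and is determined before $n$. For our choice of $n$, the errors $O_*(\nu)$ therefore increase each of the three quantities by at most $d^{-2}$ in total. The run stays in (6) and ends with $\|\varphi\|_2\le2d^{-2}$.

Thus $|\theta^\top x/2|\le4d^{-3/2}$ for every $x$. Adding back $2\pi s$ multiplies $f$ by $\chi_s$, which proves Theorem 1. ∎

## E Oblivious orders and smaller learning rates

We prove Theorem 2, using the unmodified Gaussian noise. Put $M(\theta)=\frac1d\sum_j\cos\theta_j$.

**Step 1: The population loss is flat where $M\le\frac12$.** The functions $\mathbb E_x\cos(\theta^\top x)$ and $\mathbb E_x[\chi_s(x)f(\theta;x)]$ are real parts of products of $d$ factors. The squared moduli of these factors are $(1+\cos\theta_j)/2$ and $(1\pm\cos(\theta_j/2))/2$, respectively.

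If $M\le\frac12$, the first family has average at most $3/4$. By Cauchy–Schwarz, the second has average at most $(1+\sqrt{3/4})/2<0.94$. A partial derivative replaces one factor by a number of modulus at most one. The AM–GM inequality therefore gives

$$
\big|\mathbb E_x[\chi_s f]\big|+\|\nabla E_s\|\le e^{-\Omega(d)}\qquad\text{whenever }M\le\tfrac12 . \tag{7}
$$

**Step 2: The drift over an epoch is small.** We claim that, except with probability $e^{-\Omega(d)}$ per epoch, a complete epoch spent in $\{M\le\frac12\}$ has gradient steps whose sum is at most $\tau T/100$ in norm. Note that $\sqrt{d\log n/n}=o(T)$, since $n\ge d^4$.

In case 1, condition on the schedule and the noise. The claim then follows from Lemma 8 and (7).

In case 2, the partial sums of the epoch's noise are at most $\sqrt{d\tau T}$, except with probability $2de^{-d/4}$. For every order, the gradient steps then sum to $-\tau$ times the full-batch gradient at the start, with error at most

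$$
d\tau\big(\tau+\sqrt{d\tau T}\big)=o(\tau T).
$$

By Hoeffding's inequality on a grid, the full-batch gradient is uniformly within $C\sqrt{d\log n/n}$ of $\nabla E_s$, except with probability $e^{-d}$. Now (7) gives the claim.

**Step 3: The noise keeps $M$ small.** Divide the run into windows of $\lceil1/(\tau T)\rceil$ epochs. Let $\theta'$ be the start of a window, and let $W_t$ be the noise accumulated since then. Its coordinates are independent Gaussians with a common variance $\sigma_t^2$, which is at least $2$ at the end of the window.

Conditionally on $\theta'$, Hoeffding's inequality gives

$$
M(\theta'+W_t)\le e^{-\sigma_t^2/2}M(\theta')+0.05 ,
$$

except with probability $e^{-d/800}$ for each $t$. By Step 2, up to and including the first exit from $\{M\le\frac12\}$, the gradient steps of the window sum to at most $0.02+\tau\le0.03$. Hence

$$
M(\theta_t)\le e^{-\sigma_t^2/2}M(\theta')+0.08 .
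$$

If $M(\theta')\le0.4$, there is no exit during the window, and the window ends with $M\le0.4/e+0.08<0.4$. Initially $M(\theta_0)\le0.4$, except with probability $e^{-\Omega(d)}$.

For small enough $c$, a union bound over $ne^{cd}$ steps shows that $M\le\frac12$ throughout, with probability at least $1-e^{-cd}$. Equation (7) proves Theorem 2. ∎
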